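# Steering the Common Input of a Layered Associative Network with a Few Neurons of the Cue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common input makes retrieval in a layered associative memory sample dependent. A typical cue loses its pattern after a number of layers that does not grow with the layer size $N$. We ask whether this failure belongs to the synaptic matrix or to the cue, and allow $k$ neurons of the cue to be flipped with knowledge of the network. We assume a positive loading below the noiseless capacity and an initial overlap above the noiseless critical overlap. For $k=N^\beta$, $0<\beta\le1$, we prove that the best cue either still fails at bounded depth or retrieves the pattern through $\Theta(k\log(eN/k))$ layers. The limiting probability of the second alternative is a step function of $\beta$, with jumps at $\frac12,\frac13,\frac15,\frac19,\dots$. The heights of the steps are the survival probabilities of the random recursion of Yamana and Okada. For $\beta\ge\frac12$ the probability is one, and the best of all cues reaches a depth of order $N$ at every fixed nonzero strength of the common input.

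**Keywords:** common input, sample dependence, associative memory model, retrieval depth, Gaussian isoperimetry

## 1. Introduction

Neurons that share an input fire in a correlated way. This is one of the mechanisms studied in connection with the synfire chain [1]. Amari et al. showed that shared input keeps the activity of a pool widely distributed, however large the pool is [2].

Yamana and Okada introduced common input into the layered associative memory [3]. Without it, the overlap with a stored pattern evolves deterministically, and retrieval is possible below the loading $\alpha_c\simeq0.269$ [4]. With it, their signal-to-noise analysis gives a random recursion. The distribution of the overlap over synaptic matrices develops a retrieval peak and a nonretrieval peak. Kawamura et al. extended this description to a recurrent network [5]. These theories follow one cue, chosen independently of the synaptic noise. However, the common input is generated by the firing of the preceding layer, so it depends on the cue as well. A sample in the nonretrieval peak might therefore retrieve from a slightly different cue.

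Sensitivity to the input has been studied in two other settings. Derrida and Meir found that nearby trajectories of the noiseless layered network separate [6]. Jonasson et al. proved noise sensitivity for sign networks with Gaussian weights, including weights with a common component [7]. The growth of a small distance to its square root in one layer, which we use, is known from these models. The second setting is that of adversarial examples. De Palma et al. obtained the scale $\sqrt{N/\log N}$ for the number of flips needed to change the output of a random network in its Gaussian process limit [8]. Adversarial examples for continuous inputs were constructed in refs. 9 and 10. These results change a single output, whereas retrieval requires one cue to satisfy a constraint in every layer.

In this paper we determine, up to constant factors, how deep the best cue within Hamming distance $k$ of a typical cue can retrieve. The relevant scales are
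$$
H=k\log\frac{eN}{k},\qquad k_n=\left(\frac{N}{(\log N)^{2^n}}\right)^{1/(2^n+1)}\quad(n=0,1,2,\dots).\tag{1}
$$
We show that when $k_n\ll k\ll k_{n-1}$, the first $n$ common inputs are asymptotically the same for all these cues. The later ones, through a number of layers of order $H$, can be brought close to any prescribed bounded sequence. Below capacity, a sample can then be repaired precisely when it survives its first $n$ layers. The proofs concern the finite network with binary patterns and do not assume that the cross-talk noise is Gaussian.

## 2. Layered Associative Memory Model

We use the model of ref. 3. Fix $\alpha>0$ and $\delta>0$, and let $p=\lfloor\alpha N\rfloor$. A cue $x=x^0\in\{\pm1\}^N$ propagates by
$$
x_i^{\ell+1}=\operatorname{sgn}\Big(\sum_jJ_{ij}^\ell x_j^\ell\Big),\qquad J_{ij}^\ell=\frac1N\sum_{\mu=1}^p\xi_i^{\ell+1,\mu}\xi_j^{\ell,\mu}+w_j^\ell,
$$
with $\operatorname{sgn}(0)=1$. The $\xi_i^{\ell,\mu}$ are uniform signs, $w_j^\ell\sim\mathcal N(0,\delta^2/N)$, and all these variables are independent.

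Write $\xi_i^\ell=\xi_i^{\ell,1}$ for the pattern to be retrieved and $\zeta_i^\ell=(\xi_i^{\ell,\mu})_{\mu=2}^p$ for the others. With $|\cdot|$ the Euclidean norm, we define the following functions of the cue:
$$
m^\ell=\frac1N\sum_i\xi_i^\ell x_i^\ell,\qquad y^\ell=\frac1N\sum_i\zeta_i^\ell x_i^\ell,\qquad\sigma^\ell=|y^\ell|,\qquad\eta^\ell=w^\ell\cdot x^\ell.
$$
We call $(m^\ell,y^\ell)$ the state and $\eta^\ell$ the common input. The evolution is exactly $x_i^{\ell+1}=F(\xi_i^{\ell+1},\zeta_i^{\ell+1})$, with the response function
$$
F(\xi,\zeta)=\operatorname{sgn}(\xi m^\ell+\zeta\cdot y^\ell+\eta^\ell).\tag{2}
$$

The typical cue $\bar x$ is obtained from $\xi^0$ by flipping each site independently with probability $(1-m_0)/2$, where $m_0\in(0,1]$ is fixed. For $1\le k\le N$, let $B_k$ be the set of cues that differ from $\bar x$ at no more than $k$ sites. Then
$$
|B_k|\le e^H,\qquad\log N\le H\le\min(N,2\sqrt{Nk}).
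$$
For a fixed level $\theta>0$, the best retrieval depth is
$$
D_k=\max_{x\in B_k}\ \min\{\ell\ge1:\ m^\ell(x)<\theta\}.
$$

Let $\mathcal F_\ell$ be generated by $\bar x$, the patterns of layers $0,\dots,\ell$, and $w^0,\dots,w^{\ell-1}$. Let $\mathcal G_\ell$ include $w^\ell$ as well. "With high probability" means with probability tending to one as $N\to\infty$, and $a\ll b$ means $a/b\to0$. The positive constants $c,C$ do not depend on $N$ and may change from line to line. We always take $N$ sufficiently large.

The standard norm bound for a matrix of independent signs [11] gives $K=K(\alpha)$ such that, in each layer, with probability at least $1-2e^{-N}$,
$$
\Big|\sum_i(\xi_i^\ell,\zeta_i^\ell)v_i\Big|\le K\sqrt N\,|v|\quad\text{for all }v\in\mathbb R^N.\tag{3}
$$

## 3. Theory

Besides the inequalities of Hoeffding, Bernstein and Azuma, we use three published results. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $Z$ be a standard Gaussian vector.

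* **Berry–Esseen theorem**, in the form of Bentkus [12]. Let $X_i$ be independent centered vectors in $\mathbb R$ or $\mathbb R^2$ whose sum has invertible covariance $\Gamma$. On every convex set, the law of the sum and $\mathcal N(0,\Gamma)$ differ by at most $C\sum_i\mathrm E|\Gamma^{-1/2}X_i|^3$.
* **Sudakov's inequality** [13]. If $v_1,\dots,v_M$ have mutual distances at least $\rho$, then $\mathrm E\max_iZ\cdot v_i\ge c\rho\sqrt{\log M}$.
* **Gaussian isoperimetry** [13]. If $\mathrm P(Z\in A)=\Phi(t)$, then $\mathrm P(\operatorname{dist}(Z,A)\le\varepsilon)\ge\Phi(t+\varepsilon)$. Consequently, a 1-Lipschitz function of $Z$ is at least $t\ge0$ below its median with probability at most $\Phi(-t)$, and its median is within $1$ of its mean.

### 3.1 Order parameter equations

With $r=m/\sigma$ and $t=\eta/\sigma$, put
$$
f(m,\sigma,\eta)=\Phi(t+r)-\Phi(t-r),\qquad V=\varphi(t+r)+\varphi(t-r),\qquad g(m,\sigma,\eta)=\sqrt{\alpha+V^2}.
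$$
The order parameter equations of ref. 3 define the Markov chain
$$
(\bar m^{\ell+1},\bar\sigma^{\ell+1})=(f,g)(\bar m^\ell,\bar\sigma^\ell,\bar\eta^\ell),\qquad(\bar m^0,\bar\sigma^0)=(m_0,\sqrt\alpha).\tag{4}
$$
We drive it by $\bar\eta^\ell=\eta^\ell(\bar x)$. These variables are exactly independent and $\mathcal N(0,\delta^2)$, because $w^\ell$ is independent of $\mathcal F_\ell$. Note that $f$ and $g$ are Lipschitz on $\{\sigma^2\ge\alpha/2\}$.

At $\eta=0$ the ratio $r$ evolves by the increasing map
$$
G(r)=\frac{2\Phi(r)-1}{\sqrt{\alpha+4\varphi(r)^2}}.
$$
For $r>0$, the difference $G(r)-r$ has the sign of $A(r)-\alpha$, where $A(r)=(2\Phi(r)-1)^2/r^2-4\varphi(r)^2$. The noiseless capacity is $\alpha_c=\max A$.

**Lemma 1.** (i) *For $m>0$, the ratio $f/g$ is strictly decreasing in $|\eta|$. For all $m$ and $\eta$, $|f|/g\le G(|r|)$.*

(ii) *For $\alpha<\alpha_c$, the map $G$ has exactly two positive fixed points $r_-<r_+$. We have $G(r)<r$ on $(0,r_-)$ and $G(r)>r$ on $(r_-,r_+)$.*

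*Proof.* (i) For $r>0$, $f$ is positive and strictly decreasing in $|t|$. So is
$$
\frac fV=\int_0^re^{(r^2-s^2)/2}\frac{\cosh ts}{\cosh tr}\,ds.
$$
Now use $(g/f)^2=\alpha/f^2+(V/f)^2$, and the fact that $f$ is odd and $g$ is even in $m$.

(ii) Let $W=(s_1^2+s_2^2)/2$, with $s_1,s_2$ independent and uniform on $(0,1)$. With $z=r^2$ we have $A=\frac2\pi(\mathrm Ee^{-zW}-e^{-z})$, so
$$
\frac{dA}{dz}=\frac2\pi e^{-z}\big(1-\mathrm E[We^{z(1-W)}]\big).
$$
The last factor decreases strictly from $2/3$ to $-\infty$. Thus $A$ rises from $0$ to $\alpha_c$ and then falls to $0$. ∎

For $\alpha<\alpha_c$, the noiseless critical overlap is $m_c=\sqrt\alpha\,r_-$. For $m_0>m_c$ we define the survival probabilities
$$
Q_n=\mathrm P(\bar r^n>r_-),\qquad\bar r^n=\bar m^n/\bar\sigma^n.\tag{5}
$$
Thus $Q_n$ is the mass that the distribution $p(m^n,\sigma^n)$ of ref. 3 gives to the region $m>r_-\sigma$.

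By Lemma 1 the chain never returns to this region after leaving it, and $\mathrm P(\bar r^n=r_-)=0$. From inside the region, a sufficiently small $|\eta|$ keeps the chain inside. Any $|\eta|$ above a fixed constant takes it outside, since $\bar m^n\le1$ and $\alpha\le(\bar\sigma^n)^2\le\alpha+2/\pi$. Hence
$$
1=Q_0>Q_1>Q_2>\cdots>0,\qquad Q_n\to0.
$$

We next derive eq. (4) from the finite network, with error probabilities small enough to treat many cues at once. Let $(\xi_i,\zeta_i)$, $i\le N$, be independent and uniform on $\{\pm1\}^p$. For a real function $F$ on $\{\pm1\}^p$, write
$$
F_i=F(\xi_i,\zeta_i),\qquad y_F=\frac1N\sum_i\zeta_iF_i,\qquad\hat F=\mathrm E\,y_F.
$$

**Lemma 2.** *Fix $0<t\le1$. If $\mathrm EF^2=1$ and $|F|\le B$, then*
$$
\mathrm P\big(\big||y_F|^2-|\hat F|^2-\alpha\big|>t\big)\le Ce^{-ct^2N/B^2},
$$
*where $c,C$ depend only on $\alpha$.*

*Proof.* Bessel's inequality gives $|\hat F|\le1$. Put $X_i=\zeta_iF_i-\hat F$ and $S_j=X_1+\dots+X_j$. For fixed $v$, the variable $v\cdot X_i$ is centered with sub-Gaussian norm at most $CB|v|$. We have
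$$
|S_j|^2=\sum_{i\le j}|X_i|^2+2\sum_{i\le j}X_i\cdot S_{i-1}.\tag{6}
$$
Consider the martingale
$$
M_j=\sum_{i\le j}X_i\cdot S_{i-1}\,\mathbf 1\{|S_{i-1}|^2\le(2\alpha+4)N^2\}.
$$
By Bernstein's inequality and the maximal Azuma inequality for sub-Gaussian increments, the bounds
$$
\Big|\sum_iF_i^2-N\Big|\le tN,\qquad\max_j|M_j|\le tN^2,\qquad|\hat F\cdot S_N|\le tN
$$
all hold outside an event of probability $Ce^{-ct^2N/B^2}$.

When they hold, $\sum_i|X_i|^2=\alpha N\sum_iF_i^2+O(N^{3/2})$. Induction on $j$ in eq. (6) then shows that every indicator equals one. Hence $|S_N/N|^2=\alpha+O(t)$. Since $y_F=\hat F+S_N/N$, the claim follows after rescaling $t$. ∎

We call a state **$\lambda$-regular** if
$$
\alpha/2\le\sigma^2\le\alpha+1,\qquad\|y\|_3^3\le\lambda\sigma^3.
$$
We call a cue **$\gamma$-accurate up to layer $L$** if $|\sigma^0-\sqrt\alpha|\le\gamma$ and, for all $\ell<L$,
$$
|m^{\ell+1}-f(m^\ell,\sigma^\ell,\eta^\ell)|+|\sigma^{\ell+1}-g(m^\ell,\sigma^\ell,\eta^\ell)|\le\gamma.\tag{7}
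$$

**Lemma 3.** *For every $\gamma>0$ there are $\lambda_0,c,C$ such that, for $\lambda\le\lambda_0$, each of the following holds with probability at least $1-CNe^{-cN\lambda^2}$.*

(i) *Given $\mathcal G_\ell$, a cue whose state in layer $\ell$ is $\lambda$-regular has a $\lambda$-regular state in layer $\ell+1$ and satisfies eq. (7).*

(ii) *The cue obtained by flipping a deterministic set of sites of $\bar x$ has a $\lambda$-regular state in layer $0$, with $|\sigma^0-\sqrt\alpha|\le\gamma$.*

*Proof.* (i) We may assume that $\gamma$ is small. Let $F$ be given by eq. (2), and put $a=y^\ell/\sigma^\ell$. The Berry–Esseen theorem gives $\mathrm E[\xi F]=f+O(\lambda)$. We claim that
$$
\hat F=Va+\omega,\qquad\|\omega\|_\infty\le C\lambda,\qquad|\omega|\le C\lambda^{1/3}.\tag{8}
$$
Estimates of this kind are familiar for halfspaces [14].

After conditioning on $\xi$, it suffices to treat $F=\operatorname{sgn}(a\cdot\zeta+b)$, with $V$ replaced by $2\varphi(b)$. Let $S_\mu=a\cdot\zeta-a_\mu\zeta_\mu$, and assume by symmetry that $a_\mu\ge0$. Then
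$$
\hat F_\mu=\mathrm P(-a_\mu\le S_\mu+b<a_\mu)=2\varphi(b)a_\mu+O(a_\mu^3+\lambda).
$$
This proves the first bound, because $a_\mu^3\le\lambda$.

For the second bound, let $\psi(s)$ be $s/h$ clipped to $[-1,1]$. Then
$$
\mathrm E[\zeta_\mu\psi(a\cdot\zeta+b)]=\frac1{2h}\int_{-a_\mu}^{a_\mu}\mathrm P(|S_\mu+b+s|<h)\,ds=a_\mu\big[2\varphi(b)+O(h+\lambda^{1/3}+\lambda/h)\big].
$$
Also $\mathrm E(F-\psi(a\cdot\zeta+b))^2\le C(h+\lambda)$. Bessel's inequality with $h=\lambda^{2/3}$ completes the proof of eq. (8).

Equation (7) now follows from Hoeffding's inequality and Lemma 2, with failure probability $Ce^{-cN}$. It implies the required bounds on $\sigma^{\ell+1}$.

Put $z=y^{\ell+1}-\hat F$, so that $|z|\le C$ on this event. For a small constant $s$, Hoeffding's inequality gives $\|z\|_\infty\le s\lambda$ outside an event of probability $2pe^{-Ns^2\lambda^2/2}$. Applying $\|v\|_3^3\le\|v\|_\infty|v|^2$ to $\omega$ and $z$, we obtain
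$$
\|y^{\ell+1}\|_3\le\lambda^{1/3}\big(V+C\lambda^{2/9}+Cs^{1/3}\big).
$$
Since $V^2\le2/\pi$, the difference $g-V$ is bounded below by a positive constant. For small $\gamma,\lambda_0,s$, the bracket is therefore at most $g-\gamma\le\sigma^{\ell+1}$.

(ii) The cue is independent of $\zeta^0$, so $y^0$ has the law of $y_F$ with $F\equiv1$. The same argument applies with $\hat F=0$ and $V=0$. ∎

The same $\lambda$ appears before and after the step, so the lemma can be iterated through a growing number of layers. It also has the following consequence.

**Corollary 4.** *Let $k\ll N$, and fix $\gamma$ and $T$. With high probability, every cue in $B_k$ is $\gamma$-accurate up to layer $T$, and its states in layers $0,\dots,T$ are $(k/N)^{1/4}$-regular.*

*Proof.* For $\lambda=(k/N)^{1/4}$ we have $N\lambda^2=\sqrt{Nk}\gg H$. Take a union bound in Lemma 3. ∎

### 3.2 Distance between two trajectories

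**Lemma 5.** *Let $F,F'$ be the response functions of two $\lambda$-regular states $(m,y)$, $(m',y')$ with common inputs $\eta,\eta'$. For uniform $(\xi,\zeta)$ the following hold.*

(i) $\mathrm P(F\ne F')\le C(|m-m'|+|y-y'|+|\eta-\eta'|+\lambda)$.

(ii) *If $|\eta|\le R$ and $y'$ is at distance at least $s>0$ from the line $\mathbb Ry$, then both $\mathrm P(F\neq F')$ and $\mathrm P(F=F')$ are at least $c_Rs-C_R\lambda$.*

*Proof.* We may assume that $\lambda$ is small.

(i) Split the coordinates of $\zeta$ into two blocks, each carrying at least one third of $|y|^2$. Let $T_1,T_2$ be their contributions to $\zeta\cdot(y-y')$. If $F\ne F'$, then for $j=1$ or $j=2$,
$$
|\xi m+\zeta\cdot y+\eta|\le|m-m'|+|\eta-\eta'|+2|T_j|.
$$
Condition on $\xi$ and on block $j$, and apply the Berry–Esseen theorem to the other block. The claim follows from $\mathrm E|T_j|\le|y-y'|$.

(ii) Put $a=y/|y|$ and write $y'=\kappa a+s'u$, where $u\perp a$ is a unit vector, $s'\ge s$ and $|\kappa|\le\sqrt{\alpha+1}$. Let $S=a\cdot\zeta$ and $T=u\cdot\zeta$. Given $\xi$, we have
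$$
F=\operatorname{sgn}(S-t),\qquad F'=\operatorname{sgn}\big(\kappa(S-t)+s'(T-\tau)\big),
$$
with $|t|\le R'=(1+R)\sqrt{2/\alpha}$ and some real $\tau$. We shall show that, for either sign and every interval $I\subset[-R'-1,R'+1]$,
$$
\mathrm P(S\in I,\ \pm T\ge1/8)\ge c_R|I|-C_R\lambda.\tag{9}
$$
This suffices. Choose the plus sign if $\tau\le0$ and the minus sign otherwise, and put $h=s/(8\sqrt{\alpha+1})\le1$. For both $I=(t-h,t)$ and $I=(t,t+h)$, the function $F'$ equals the chosen sign on the event in eq. (9). The function $F$ takes opposite values on these two events.

We prove eq. (9) for the plus sign; the other case follows on replacing $u$ by $-u$. The difficulty is that $u$ may have large coordinates. Fix a small $\varepsilon$ and let
$$
J=\{\mu:|u_\mu|\le4\varepsilon^{-2}|a_\mu|\}.
$$
Subscripts denote restriction to $J$ or its complement. Then $|a_{J^c}|\le\varepsilon^2/4$ and $|a_J\cdot u_J|=|a_{J^c}\cdot u_{J^c}|\le\varepsilon^2/4$.

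Let $Z_0$ be an independent standard Gaussian. The covariance of $(S_J,T_J+\varepsilon Z_0)$ has least eigenvalue at least $\varepsilon^2/2$. Condition on $\zeta_{J^c}$ and apply the two-dimensional Berry–Esseen theorem, splitting $Z_0$ into arbitrarily many independent pieces. At a cost $C_\varepsilon\lambda$, we may then replace $\zeta_J$ by standard Gaussians in the event $\{S\in I,\ T+\varepsilon Z_0\ge1/4\}$.

After this replacement, Gaussian regression gives
$$
T+\varepsilon Z_0=\nu S_J+T',\qquad|\nu|\le\varepsilon^2/2,
$$
where $S_J$ is independent of $(T',S_{J^c})$. The variable $T'$ is a linear combination of independent signs and Gaussians, with variance at least $1$. It is symmetric and $\mathrm ET'^4\le3(\mathrm ET'^2)^2$, so the Paley–Zygmund inequality gives $\mathrm P(T'\ge1/2)\ge3/32$. By Chebyshev's inequality, the event $\{T'\ge1/2,\ |S_{J^c}|\le1\}$ has probability at least $1/16$.

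Given this event, $S\in I$ has probability at least $c|I|$, with $c$ depending on $R'$ but not on $\varepsilon$. It also forces $|\nu S_J|\le\varepsilon^2(R'+2)/2\le1/4$. Returning to signs, we obtain
$$
\mathrm P(S\in I,\ T+\varepsilon Z_0\ge1/4)\ge c|I|/16-C_\varepsilon\lambda.
$$
Finally we subtract
$$
\mathrm P(S\in I,\ \varepsilon Z_0\ge1/8)\le(|I|+C\lambda)\,\Phi(-1/(8\varepsilon)).
$$
For small $\varepsilon$ this gives eq. (9). ∎

We call two states **$d$-separated** if $|ty+t'y'|^2\ge d(t^2+t'^2)$ for all real $t,t'$.

**Lemma 6.** (i) *For every $R$ there is $b_R\in(0,1)$ with the following property. Suppose that two states in layer $\ell$ are $\lambda$-regular and $d$-separated, with $\lambda\ll\sqrt d$, and that their common inputs lie in $[-R,R]$. Given $\mathcal G_\ell$, the next states are $b_R\sqrt d$-separated with probability at least $1-Ce^{-c_RN\sqrt d}$.*

(ii) *Let two cues be independent of $\zeta^0$, with Hamming distance in $[k/2,N/2]$. Their states in layer $0$ are $\alpha k/(2N)$-separated with probability at least $1-Ce^{-cN}$.*

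*Proof.* We use the following observation. If a quadratic form on a Euclidean plane is bounded in absolute value by $\alpha/10$ at orthonormal vectors $e_+,e_-$ and at $(e_++e_-)/\sqrt2$, then its norm is less than $\alpha/2$.

(i) Let $q=\min\{\mathrm P(F=F'),\mathrm P(F\ne F')\}$. Lemma 5(ii) gives $q\ge c_R\sqrt d$. Normalize $F\pm F'$ in $L^2$ to obtain $e_\pm$. These functions have disjoint supports and are bounded by $q^{-1/2}$.

Apply Lemma 2 and the observation to the form $e\mapsto|y_e|^2-|\hat e|^2-\alpha\mathrm Ee^2$. With probability at least $1-Ce^{-cNq}$, for all $t,t'$,
$$
|ty_F+t'y_{F'}|^2\ge\frac\alpha2\mathrm E(tF+t'F')^2\ge\alpha q(t^2+t'^2).
$$

(ii) For a fixed unit vector $v$, the coordinates of $\sum_i\zeta_i^0v_i$ are independent and sub-Gaussian with variance one. Bernstein's inequality shows that $N^{-1}|\sum_i\zeta_i^0v_i|^2$ is within $\alpha/10$ of $\alpha$ with probability at least $1-2e^{-cN}$. The observation, applied in the plane of the two cues, gives
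$$
|ty+t'y'|^2\ge\frac{\alpha}{2N}|tx+t'x'|^2\ge\frac{\alpha k}{2N}(t^2+t'^2).\qquad∎
$$

### 3.3 Probability of a prescribed common input

The common inputs of different cues are correlated Gaussians, and their correlations depend on the whole history. The next lemma uses only a lower bound on their mutual distances.

**Lemma 7.** *Let $S$ be a nonempty finite set of unit vectors with mutual distances at least $\rho\in(0,2]$. Let $|e|\le E$ and $0<\varepsilon\le1$, and put $S'=\{v\in S:|Z\cdot v-e|\le\varepsilon\}$. Then*
$$
\mathrm P\big(|S'|<e^{-t}|S|\big)\le C_E\exp(-c\varepsilon\rho\sqrt t)\qquad(0\le t\le\log|S|).
$$

*Proof.* First take $M$ vectors $v_1,\dots,v_M$ from $S$. We show that
$$
\mathrm P\big(|Z\cdot v_i-e|>\varepsilon\text{ for all }i\big)\le\exp(-\varepsilon b),\qquad b=c\rho\sqrt{\log M}-E-C.\tag{10}
$$
We may assume $b>0$.

The hyperplanes $\{z:z\cdot v_i=e\}$ cut space into open cells. On a given cell $\mathcal C$, at least half of the quantities $z\cdot v_i-e$ have the same sign. Hence there are a set $I$ of at least $M/2$ indices and a sign $s$ such that $\max_{i\in I}s\,z\cdot v_i\le E$ on $\mathcal C$. By Sudakov's inequality, the median of this maximum is at least $b+E$. Therefore $\mathrm P(Z\in\mathcal C)=\Phi(-b_{\mathcal C})$ with $b_{\mathcal C}\ge b$.

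Let $\mathcal C^-$ consist of the points of $\mathcal C$ at distance more than $\varepsilon$ from all the hyperplanes. Its $\varepsilon$-neighborhood lies in $\mathcal C$, up to a null set. Isoperimetry gives
$$
\mathrm P(Z\in\mathcal C^-)\le\Phi(-b_{\mathcal C}-\varepsilon)=\int_{b_{\mathcal C}}^\infty\varphi(s+\varepsilon)\,ds\le\exp(-\varepsilon b)\,\mathrm P(Z\in\mathcal C).
$$
Summing over the cells proves eq. (10).

For $t<5$ the lemma is trivial. For $t\ge5$, put $M=\lfloor\exp(t)/4\rfloor$, so that $\log M\ge t/2$. The set $S$ contains at least $|S|/(2M)$ disjoint groups of size $M$. By eq. (10) and Markov's inequality, at least half of these groups meet $S'$, except with probability $2\exp(-\varepsilon b)$. In that case $|S'|\ge|S|/(4M)\ge\exp(-t)|S|$. ∎

## 4. Results

Put $q_\ell=(k/N)^{2^{-\ell}}$. From eq. (1),
$$
Hq_n=\Big(\frac k{k_n}\Big)^{1+2^{-n}}\frac{\log(eN/k)}{\log N}.
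$$
Thus $Hq_n\to0$ if $k\ll k_n$, and $Hq_n\to\infty$ if $k_n\ll k\le N$. The first two theorems hold for all $\alpha,\delta>0$. They show that $k_n$ is the threshold for control of $\eta^n$.

**Theorem 1 (inputs that cannot be changed).** *Fix $n\ge0$ and let $k\ll k_n$. Then, in probability,*
$$
\max_{\ell\le n}\ \max_{x\in B_k}|\eta^\ell(x)-\bar\eta^\ell|\to0.
$$

*Proof.* By enlarging $k$ we may assume $k\ge\log^2N$. A small shift of the common input can itself flip many neurons in the next layer. We therefore compare cues on two scales.

Say that two cues of $B_k$ are in the same class at level $\ell$ if their values of $\lfloor N\eta^j\rfloor$ agree for every $j<\ell$. These classes are $\mathcal F_\ell$-measurable. With high probability $|w^j|\le2\delta$ for all $j\le n$, and then there are at most $N^{2\ell}$ classes.

With high probability, eq. (3) holds in layers $0,\dots,n$, and all states in layer $\ell\le n$ are $Cq_{\ell+1}$-regular. For $\ell\ge1$ this is Corollary 4. For $\ell=0$, apply Lemma 3(ii) to $\bar x$ with $\lambda=N^{-1/2}\log N\le q_1$. Equation (3) then gives
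$$
\|y^0(x)\|_3\le\|y^0(\bar x)\|_3+Cq_1\le Cq_1^{1/3},
$$
and Corollary 4 supplies the bounds on $\sigma^0(x)$.

Let $\Delta^\ell$ be the fraction of sites at which the trajectories of two cues differ in layer $\ell$. We prove by induction that, with high probability,
$$
\Delta^\ell\le Cq_\ell\ \text{ within each class at level }\ell,\qquad\Delta^\ell\le C\sqrt H\,q_\ell\ \text{ for all pairs}.\tag{11}
$$
For $\ell=0$ this follows from $\Delta^0\le2k/N$.

Assume eq. (11) in layer $\ell$. Given $\mathcal F_\ell$, the difference of two common inputs is $\mathcal N(0,4\delta^2\Delta^\ell)$. A union bound over at most $e^{2H}$ pairs bounds all differences within classes by $C\sqrt{Hq_\ell}$. Choose one representative of each class, $\mathcal F_\ell$-measurably. There are only polynomially many, so their differences are at most $C(\sqrt Hq_\ell\log N)^{1/2}$. Since $\log N\le\sqrt H$, we obtain
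$$
\max_{x,x'\in B_k}|\eta^\ell(x)-\eta^\ell(x')|\le C\sqrt{Hq_\ell}=C\sqrt H\,q_{\ell+1}.\tag{12}
$$

Next, eq. (3) gives $|m-m'|+|y-y'|\le C\sqrt{\Delta^\ell}$. Within a class at level $\ell+1$, the common inputs in layer $\ell$ differ by at most $1/N$. By Lemma 5(i), the probability of disagreement at a site of layer $\ell+1$ is at most $Cq_{\ell+1}$ within such a class. For an arbitrary pair it is at most $C\sqrt Hq_{\ell+1}$.

Given $\mathcal G_\ell$, the variable $N\Delta^{\ell+1}$ is binomial, and $Nq_{\ell+1}\ge\sqrt{Nk}\ge H/2$. Bernstein's inequality and a union bound give eq. (11) in layer $\ell+1$, with a larger constant.

The theorem follows from eq. (12), because $Hq_\ell\le Hq_n\to0$. ∎

**Theorem 2 (inputs that can be prescribed).** *For every $E\ge0$ and $\varepsilon\in(0,1]$ there is $c_0=c_0(\alpha,\delta,E,\varepsilon)>0$ with the following property. Fix $n\ge0$, $\gamma>0$, and a sequence $\varepsilon_\ell\in(0,1]$ that equals $\varepsilon$ for all large $\ell$. Let $k_n\ll k\le N/4$, and let $e_\ell\in[-E,E]$ be deterministic targets. Put $L=\lfloor c_0H\rfloor$.*

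*With high probability, some $x\in B_k$ is $\gamma$-accurate up to layer $L+1$ and satisfies*
$$
|\eta^\ell(x)-e_\ell|\le\varepsilon_\ell\qquad\text{for all }n\le\ell\le L.
$$

*Proof.* We start with exponentially many cues and discard some in each layer. Where $k>N^{3/4}$, the case $n=0$ applies and gives a stronger conclusion. We may therefore assume that $n=0$ or $k\le N^{3/4}$.

*The initial family.* The fraction of $k$-subsets of the sites that share at least $3k/4$ elements with a given one is at most
$$
2^k(k/N)^{3k/4}\le(k/N)^{k/4}\le\exp(-H/8).
$$
Put $h=c_1H$, where $c_1\le1/8$ will be chosen below. Greedy selection gives $\lceil\exp h\rceil$ deterministic $k$-subsets whose symmetric differences have sizes in $[k/2,N/2]$. Flipping these subsets in $\bar x$ gives a family $S\subset B_k$.

*The selection.* Put $\lambda=N^{-1/2}\log N$. Fix $R\ge E+1$, taking $R=E+1$ if $n=0$. Define $S\supset S_0\supset S_0'\supset S_1\supset\cdots\supset S_{L+1}$ as follows.

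* $S_0$ consists of the cues of $S$ that satisfy the conclusion of Lemma 3(ii).
* $S_\ell'$ consists of the cues of $S_\ell$ with $|\eta^\ell|\le R$ if $\ell<n$, and with $|\eta^\ell-e_\ell|\le\varepsilon_\ell$ if $\ell\ge n$.
* $S_{\ell+1}$ consists of the cues of $S'_\ell$ that satisfy the conclusion of Lemma 3(i).

Then $S_\ell$ is $\mathcal F_\ell$-measurable and $S_\ell'$ is $\mathcal G_\ell$-measurable. It suffices to show that $S_{L+1}$ is nonempty.

Let $b=b_{E+1}$ and define
$$
d_0=\frac{\alpha k}{2N},\qquad d_{\ell+1}=\begin{cases}b_R\sqrt{d_\ell}&(\ell<n),\\ b\sqrt{d_\ell}&(\ell\ge n).\end{cases}
$$
All $d_\ell$ are at least $\min(d_0,b_R^2,b^2)$, so $\lambda\ll\sqrt{d_\ell}$ uniformly in $\ell$. Also $d_n\ge c_Rq_n$. The quantity $b^2/d_\ell$ is replaced by its square root at each step after $n$, and $\sqrt s\le\max(s/2,2)$. Hence
$$
\frac1{d_\ell}\le\frac{2^{n-\ell}}{d_n}+\frac2{b^2}\quad(\ell\ge n),\qquad\frac1{d_n}=o(H).\tag{13}
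$$

We stop the selection at the first occurrence of any of the following events:

(a) Equation (3) fails in the current layer.

(b) Two cues of $S_\ell$ are not $d_\ell$-separated in layer $\ell$.

(c) More than half of the cues are lost from $S$ to $S_0$, or from $S_\ell'$ to $S_{\ell+1}$.

(d) More than half are lost from $S_\ell$ to $S_\ell'$, with $\ell<n$.

(e) $\log|S_\ell|<h/2$.

*Events (a)–(d).* The probability of stopping by (a) is $O(Ne^{-N})$.

By Lemma 6, the probability of stopping by (b) is at most
$$
CN\exp(2h-c_R\sqrt{Nk}).
$$
If $n=0$, this tends to zero for a small $c_1=c_1(\alpha,E)$, since $H\le2\sqrt{Nk}$. If $n\ge1$, then $\sqrt{Nk}\gg H$, and the same $c_1$ works for every $R$.

The failure probability in Lemma 3 is at most $N^{-3}$. By Markov's inequality, stopping by (c) has probability $O(N^{-2})$. The same inequality bounds the probability of stopping by (d) by $4n\Phi(-R/\delta)$.

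*Event (e).* For $n\le\ell\le L$, put
$$
X_\ell=\min\big\{\log(|S_\ell|/|S'_\ell|),\ h/2\big\}
$$
if the selection has not stopped before $w^\ell$ is revealed. Otherwise put $X_\ell=0$.

Before stopping, eq. (3) and separation show that the unit vectors $x^\ell/\sqrt N$, $x\in S_\ell$, have mutual distances at least $\sqrt{d_\ell}/K$. Apply Lemma 7 with $Z=\sqrt Nw^\ell/\delta$, target $e_\ell/\delta$ and tolerance $\min(\varepsilon_\ell/\delta,1)$. It gives
$$
\mathrm P(X_\ell>t\mid\mathcal F_\ell)\le C\exp(-c\varepsilon_\ell\sqrt{d_\ell t})\qquad(t\ge0),
$$
with constants depending only on $\alpha,\delta,E$. Thus
$$
\mathrm E[X_\ell^j\mid\mathcal F_\ell]\le C(\varepsilon_\ell^2d_\ell)^{-j}\qquad(j=1,2).
$$
By eq. (13), the conditional means sum to at most $CL/(\varepsilon b)^2+o(H)$. The conditional second moments sum to $O(d_n^{-2}+L)=o(H^2)$. Chebyshev's inequality for the associated martingale shows that, with high probability,
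$$
\sum_{\ell=n}^LX_\ell\le\frac{CL}{(\varepsilon b)^2}+\frac h8.
$$
For a small $c_0$ depending only on $\alpha,\delta,E,\varepsilon$, this implies
$$
\sum_{\ell=n}^LX_\ell+(L+n+2)\log2<h/2.
$$
Then no $X_\ell$ has been truncated. Unless we stop by one of (a)–(d), the total loss in log-cardinality is less than $h/2$, so (e) does not occur.

We conclude that $\limsup_N\mathrm P(S_{L+1}=\emptyset)\le4n\Phi(-R/\delta)$. This is zero for $n=0$. For $n\ge1$, let $R\to\infty$, noting that $c_0$ does not depend on $R$. ∎

We now obtain the retrieval depth.

**Theorem 3 (retrieval from the best cue).** *Let $0<\alpha<\alpha_c$, $\delta>0$ and $0<\theta<m_c<m_0\le1$. There are $c,C>0$, depending only on these parameters, such that the following hold as $N\to\infty$.*

(i) *If $\sqrt{N/\log N}\ll k\le N$, then $\mathrm P(cH\le D_k\le CH)\to1$. In particular, $cN\le D_N\le CN$ with high probability.*

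(ii) *If $k_n\ll k\ll k_{n-1}$ for a fixed $n\ge1$, then for every sequence $1\ll T_N\ll H$,*
$$
\mathrm P(cH\le D_k\le CH)\to Q_n,\qquad\mathrm P(D_k\le T_N)\to1-Q_n.
$$
*Up to an event of vanishing probability, the first alternative occurs exactly when $\bar r^n>r_-$.*

(iii) *If $k=N^{o(1)}$, then $\mathrm P(D_k\le T_N)\to1$ for every $T_N\to\infty$.*

*Proof. Upper bound.* Equation (3) implies $(m^\ell)^2+|y^\ell|^2\le K^2$ for every cue. By Chebyshev's inequality,
$$
|\mathrm E[\xi F]|=|\mathrm E[\xi(F-\operatorname{sgn}\eta^\ell)]|\le2K^2/(\eta^\ell)^2.
$$
Given $\mathcal F_\ell$, the right side is at most $\theta/2$ with a fixed positive probability. Hoeffding's inequality then shows that $\mathrm P(m^{\ell+1}<\theta\mid\mathcal F_\ell)\ge c_2>0$ whenever eq. (3) holds in layer $\ell$. Hence
$$
\mathrm P(D_k>L)\le e^H(1-c_2)^L+2Le^{-N},
$$
which tends to zero for $L=\lfloor CH\rfloor$ with $C$ large.

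*The first $n$ layers.* Assume the conditions of (ii). Theorem 1 with $n-1$ in place of $n$, Corollary 4, and the Lipschitz property of $(f,g)$ give
$$
\max_{\ell\le n}\ \max_{x\in B_k}\big(|m^\ell(x)-\bar m^\ell|+|\sigma^\ell(x)-\bar\sigma^\ell|\big)\to0\tag{14}
$$
in probability. For small $\gamma$, Lemma 1 and the Lipschitz property show that $r^\ell=m^\ell/\sigma^\ell$ satisfies, along a $\gamma$-accurate trajectory,
$$
|r^{\ell+1}|\le G(|r^\ell|)+C_1\gamma,\qquad r^{\ell+1}\ge G(r^\ell)-C_1(|\eta^\ell|+\gamma),\tag{15}
$$
where $C_1=C_1(\alpha)$. Fix a small $\kappa>0$.

*Samples with $\bar r^n\le r_--2\kappa$.* By eq. (14), all cues in $B_k$ have $|r^n|\le r_--\kappa$, outside an event of vanishing probability. The iterates of $G$ from $r_--\kappa$ tend to zero. Choose $T=T(\kappa)$ large and then $\gamma$ small. Corollary 4 and the first inequality of eq. (15) give $|m^T(x)|<\theta$ for all $x\in B_k$, whatever their later common inputs are. Thus $D_k\le T$.

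*Samples with $\bar r^n\ge r_-+2\kappa$.* Here $\bar r^\ell>r_-$, and hence $\bar m^\ell>m_c$, for all $\ell\le n$. By eq. (14), outside an event of vanishing probability, all cues have $m^\ell\ge\theta$ for $\ell\le n$, and $r^n\ge r_-+\kappa$.

Put $r_*=(r_-+r_+)/2$. Choose $\varepsilon\in(0,1]$, depending only on $\alpha$, with $2C_1\varepsilon\le G(r_*)-r_*$. Let $u>0$ be the minimum of $G(r)-r$ on $[r_-+\kappa,r_*]$. Apply Theorem 2 with all targets zero and
$$
\varepsilon_\ell=\begin{cases}\min\{\varepsilon,u/(4C_1)\}&(\ell\le n+2r_*/u),\\ \varepsilon&\text{otherwise}.\end{cases}
$$
Take $\gamma\le\min_\ell\varepsilon_\ell$ small enough for eq. (15) and for $r_-(\sqrt\alpha-\gamma)\ge\theta$.

For the resulting cue, the second inequality of eq. (15) shows that $r^\ell$ increases by at least $u/2$ per layer until it reaches $r_*$. It then stays at or above $r_*$. Consequently $m^\ell\ge\theta$ through layer $L+1$, and $D_k\ge c_0H$. The constant $c_0$ does not depend on $\kappa$.

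Since $\mathrm P(\bar r^n=r_-)=0$, letting $\kappa\to0$ proves (ii).

*Cases (i) and (iii).* For (i), choose $a\in(0,1/4]$ with $m_0-3a>m_c$, and replace $k$ by $\min(k,\lfloor aN\rfloor)$. This reduces $H$ by at most a constant factor. With high probability, every cue in the smaller ball has $m^0\ge m_0-3a$. For small $\gamma$, every $\gamma$-accurate cue in it therefore has $r^0\ge r_-+\kappa$ with a fixed $\kappa>0$. The preceding argument applies with $n=0$.

Finally, (iii) follows from (ii), because $D_k$ is nondecreasing in $k$ and $Q_n\to0$. ∎

For $k=\lfloor N^\beta\rfloor$, Theorem 3 covers every $\beta\in(0,1]$, including the jump points:

| Range of $\beta$ | Common inputs that cannot be changed | Limit of $\mathrm P(cH\le D_k\le CH)$ |
|---|---|---|
| $1/2\le\beta\le1$ | none | $1$ |
| $1/3\le\beta<1/2$ | $\eta^0$ | $Q_1$ |
| $1/5\le\beta<1/3$ | $\eta^0,\eta^1$ | $Q_2$ |
| $\frac1{2^n+1}\le\beta<\frac1{2^{n-1}+1}$ | $\eta^0,\dots,\eta^{n-1}$ | $Q_n$ |

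The simulations of ref. 3 use $\alpha=0.2$, $\delta=0.2$ and $m_0=0.45$. These values satisfy the hypotheses of Theorem 3, since $A(m_0/\sqrt\alpha)\simeq0.233>\alpha$.

## 5. Summary

We studied how far the sample dependence caused by common input can be overridden by the choice of cue. Above the threshold $k_n$, flipping $k$ neurons allows the common inputs from layer $n$ to a depth of order $k\log(eN/k)$ to be prescribed within a fixed tolerance. Below it, the inputs up to layer $n$ cannot be changed appreciably.

Below capacity and above the critical overlap, this determines the order of the best retrieval depth. With $k\gg\sqrt{N/\log N}$ flips, almost all samples can be repaired. With $k_n\ll k\ll k_{n-1}$, the fraction that can be repaired is the survival probability $Q_n$ of the Yamana–Okada recursion. With high probability, no cue retrieves beyond a depth of order $N$.

We have not determined the leading constant of the depth, or the behavior when $k$ is a constant multiple of $k_n$. The good cue depends on the whole network, and the proof does not give an efficient way to find it.

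## References

1. M. Abeles: *Corticonics* (Cambridge Univ. Press, Cambridge, 1991).
2. S. Amari, H. Nakahara, S. Wu and Y. Sakai: Neural Comp. **15** (2003) 127.
3. M. Yamana and M. Okada: *Correlation of Firing in Layered Associative Neural Networks*, arXiv:cond-mat/0505379.
4. E. Domany, W. Kinzel and R. Meir: J. Phys. A **22** (1989) 2081.
5. M. Kawamura, M. Yamana and M. Okada: *Theory of Recurrent Neural Network with Common Synaptic Inputs*, arXiv:cond-mat/0510169.
6. B. Derrida and R. Meir: Phys. Rev. A **38** (1988) 3116.
7. J. Jonasson, J. E. Steif and O. Zetterqvist: *Noise Sensitivity and Stability of Deep Neural Networks for Binary Classification*, arXiv:2308.09374.
8. G. De Palma, B. T. Kiani and S. Lloyd: *Random Deep Neural Networks Are Biased towards Simple Functions*, arXiv:1812.10156.
9. P. L. Bartlett, S. Bubeck and Y. Cherapanamjeri: *Adversarial Examples in Multi-Layer Random ReLU Networks*, arXiv:2106.12611.
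10. A. Montanari and Y. Wu: *Adversarial Examples in Random Neural Networks with General Activations*, arXiv:2203.17209.
11. R. Vershynin: *High-Dimensional Probability* (Cambridge Univ. Press, Cambridge, 2018), Theorem 4.4.5.
12. V. Bentkus: Theory Probab. Appl. **49** (2005) 311.
13. M. Ledoux and M. Talagrand: *Probability in Banach Spaces* (Springer, Berlin, 1991), Chaps. 1 and 3.
14. K. Matulef, R. O'Donnell, R. Rubinfeld and R. A. Servedio: SIAM J. Comput. **39** (2010) 2004.
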